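# When Do the Labels Settle? Convergence and Divergence of Adaptive Metropolis with Online Relabeling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether AMOR (Adaptive Metropolis with Online Relabeling) settles on one labeling of a permutation-invariant target. The published law of large numbers concerns a penalized variant and assumes that this happens. For bounded, compactly supported targets, we prove that the unpenalized algorithm converges almost surely to a single fixed point whenever the density is subanalytic. Smoothness cannot replace this condition: on a $C^\infty$ target in dimension three, the smallest possible, the ergodic averages diverge with probability one. Even for semialgebraic targets, the error of the running mean can decay like an arbitrarily small power of $1/\log T$. The convergence theorem also covers two variants left open when AMOR was introduced. One never enumerates the permutations and costs $O(d^3)$ per iteration. The other relabels softly and converges without any regularity of the density.

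## 1 Introduction

Adaptive Metropolis (AM) [1] tunes a random walk proposal with the running covariance of the chain. This works poorly when the target is invariant under permutations, as mixture posteriors are. The covariance then reflects the distances between symmetric modes, and the marginals of all components coincide.

Bardenet, Cappé, Fort and Kégl [2] addressed both difficulties with AMOR, which uses the running mean and covariance to relabel each proposed point. They identified the invariant law of the frozen kernel and found a Lyapunov function for the adaptation. They left three tasks open: proving convergence, avoiding the sweep over all permutations, and studying soft relabeling.

We take up all three. The target of AMOR moves with its parameter, so convergence of the parameter to a *set* of fixed points does not make the estimates converge. We prove convergence to a *point* for subanalytic targets, both for AMOR and for a version without sweeps. For soft relabeling we prove it for every bounded, compactly supported target. We then show that the Lyapunov function of [2] cannot by itself give such a result, since AMOR diverges almost surely on a smooth target.

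Section 2 reviews earlier work. Section 3 defines the algorithms and states the convergence theorem, Section 4 gives the counterexamples, and Section 5 concludes. The longer proofs are in the supplementary material.

## 2 Label switching and earlier convergence results

Let $\mathcal P$ be a group of $d\times d$ permutation matrices. Throughout, a *target* is a bounded probability density $\pi$ on $\mathbb R^d$ such that $\mathcal X=\{\pi>0\}$ is bounded and $\pi(Px)=\pi(x)$ for all $P\in\mathcal P$. Relabeling replaces a sample by a chosen point of its orbit. This can be done online [3] or after the run [4], and the choice can be randomized [5].

The closest result to ours is in [6]. There, AMOR is modified by a penalty and by reprojections that keep the parameter $\theta_t$ away from symmetric values. Under an assumption on the critical values of the penalized Lyapunov function, $\theta_t$ approaches its critical set [6, Theorem 3.2]. The law of large numbers is proved on the event that $\theta_t$ converges to a given point [6, Theorem 3.3]. Such convergence is reported in all the experiments, but is not proved. We use no penalty, no reprojection and no assumption on critical values. On the other hand, [6] allows more general step sizes, and we keep in the proposal the small ridge $\varepsilon I$ mentioned in [2, Figure 2].

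Several of our tools come from elsewhere. Portales, Cazelles and Pauwels [7] combined subanalytic densities with the Kurdyka–Łojasiewicz inequality to prove convergence of Lloyd's deterministic algorithm. Tadić [8] used Łojasiewicz's inequality in stochastic approximation. We handle Markovian noise by the Poisson equation, as in [9]. Our divergent example adapts the "Mexican hat" gradient flow [10], and its analysis borrows from the literature on avoidance of traps [11, 12].

## 3 A family of online relabeling algorithms

### 3.1 Derivation of the algorithms

Let $\theta=(\mu,\Sigma)$ with $\Sigma$ positive definite. Fix a partition $\mathcal B$ of the coordinates whose parts are permuted by $\mathcal P$, and let $\Sigma_{\mathcal B}$ be the corresponding block-diagonal part of $\Sigma$. For $\lambda\in(0,\infty]$, set
$$L_\theta(x)=(x-\mu)^T\Sigma_{\mathcal B}^{-1}(x-\mu),\qquad r_\theta(x)=\frac{e^{-\lambda L_\theta(x)}}{\sum_{P}e^{-\lambda L_\theta(Px)}},\qquad \pi_\theta=|\mathcal P|\,r_\theta\,\pi .$$
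The case $\lambda=\infty$ is defined as the limit. Since $\sum_P r_\theta(Px)=1$, $\pi_\theta$ is a probability density, and it agrees with $\pi$ on invariant functions.

Fix $c,\varepsilon>0$ and put $\Gamma_\theta=c\Sigma+\varepsilon I$. Start from any $X_1\in\mathcal X$ and any $\theta_1$. For $t\ge2$, with $x=X_{t-1}$ and $\theta=\theta_{t-1}$, iterate the following steps.

1. Draw $\tilde x\sim\mathcal N(\cdot|x,\Gamma_\theta)$.
2. Draw $P$ with probability $r_\theta(P\tilde x)$ and put $y=P\tilde x$.
3. Set $X_t=y$ with probability $1\wedge R$, and $X_t=x$ otherwise. The same one of the following two ratios is used throughout the run:
$$R=\frac{\pi(y)\sum_Q\mathcal N(Qx|y,\Gamma_\theta)}{\pi(x)\sum_Q\mathcal N(Qy|x,\Gamma_\theta)}\quad\text{(summed)},\qquad R=\frac{\pi(y)\,\mathcal N(Px|y,\Gamma_\theta)}{\pi(x)\,\mathcal N(\tilde x|x,\Gamma_\theta)}\quad\text{(single)}.$$
4. Set $\mu_t=\mu+\frac1t(X_t-\mu)$ and $\Sigma_t=\Sigma+\frac1t\big((X_t-\mu)(X_t-\mu)^T-\Sigma\big)$.

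Three members of this family are of particular interest.

- **AMOR** [2] has one block, $\lambda=\infty$ and the summed ratio.
- **Soft AMOR** has $\lambda<\infty$.
- **Sweep-free AMOR** applies when $\mathcal P$ consists of all permutations of $M$ components. It has one block per component, $\lambda=\infty$ and the single ratio.

In the sweep-free version, step 2 is a linear assignment problem, as in the post-processing method of [4], and takes $O(M^3)$ operations. Almost surely, ties occur only between labels with identical parameters, and shuffling those labels resolves them. An iteration thus costs $O(d^3)$ operations and one evaluation of $\pi$, and the proposal still uses the full covariance.

Some change of criterion is needed to reach polynomial cost. Take one block, all permutations, $\mu=0$, and $\Sigma^{-1}=I+\Lambda$ with $\Lambda$ a graph Laplacian. If $x\in\{\pm1\}^d$ has zero sum, then $L_\theta(Px)-d$ is four times the size of the cut defined by $Px$. Step 2 of AMOR therefore contains minimum bisection, which is NP-hard [13].

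The single ratio accepts each term of a mixture proposal separately. This is a classical device, and it can lower the acceptance rate [14]. It does not change the invariant law.

**Proposition 1.** *With either ratio, steps 1–3 define a kernel $K_\theta$ on $\mathcal X$ that is reversible with respect to $\pi_\theta$. For $\theta$ in a bounded set, there is $\delta>0$ such that, from every $x\in\mathcal X$, the accepted moves have density at least $\delta\pi_\theta$.*

**Proof.** Put $a_P=\pi(x)\mathcal N(P^{-1}y|x,\Gamma_\theta)$ and $b_P=\pi(y)\mathcal N(Px|y,\Gamma_\theta)$. The accepted moves have density $r_\theta(y)k_\theta(x,y)$, where
$$\pi(x)k_\theta(x,y)=\Big(\sum_Pa_P\Big)\wedge\Big(\sum_Pb_P\Big)\quad\text{or}\quad\sum_P a_P\wedge b_P. \tag{1}$$
Exchanging $x$ and $y$ exchanges $a_P$ and $b_{P^{-1}}$. Hence $\pi_\theta(x)r_\theta(y)k_\theta(x,y)$ is symmetric. On $\mathcal X^2$ the Gaussian densities are at least some $n_->0$, so $k_\theta(x,y)\ge|\mathcal P|\,n_-\,\pi(y)/\sup\pi$. ∎

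### 3.2 Convergence analysis

If $\lambda=\infty$, let $\Theta$ be the set of parameters such that $(P\mu,P\Sigma_{\mathcal B}P^T)\ne(\mu,\Sigma_{\mathcal B})$ for all $P\neq I$. For these parameters, $\pi_\theta$ is the restriction of $\pi$ to a fundamental domain. If $\lambda<\infty$, let $\Theta$ be the whole parameter space.

Let $\mathcal L$ be the set of $\theta\in\Theta$ that equal the mean and covariance of $\pi_\theta$. Define
$$w(\theta)=\log\det\Sigma_{\mathcal B}-\frac1\lambda\int\log\sum_Pe^{-\lambda L_\theta(Px)}\,\pi(x)\,dx .$$
For AMOR, this is twice the Lyapunov function of [2], up to an additive constant. The next statement is a preliminary step, valid for every target and every member of the family.

**Proposition 2.** *There is a deterministic compact set $\mathcal K\subset\Theta$ such that, almost surely, $\theta_t\in\mathcal K$ for all large $t$, $w(\theta_t)$ converges, and all limit points of $(\theta_t)$ lie in $\mathcal L$. For each bounded measurable $f$, almost surely $\frac1T\sum_{t\le T}f(X_t)-\pi_{\theta_T}(f)\to0$.*

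A function is *globally subanalytic* if its graph is definable in the real field with restricted analytic functions [15]. Semialgebraic functions qualify. So does a function that is analytic near a compact semialgebraic set and is set to zero outside that set. An example is the posterior of a Gaussian mixture under a flat prior on a box, with variances bounded away from zero.

**Theorem 1.** *Consider any member of the family. Suppose that $\lambda<\infty$, or that $\pi$ is globally subanalytic. Then:*

1. *$\theta_t$ converges almost surely to a random point $\theta_\infty\in\mathcal L$.*
2. *For each bounded measurable $f$, $\frac1T\sum_{t\le T}f(X_t)\to\pi_{\theta_\infty}(f)$ almost surely.*
3. *The law of $X_t$ converges to $\mathbb E\,\pi_{\theta_\infty}$ in total variation.*
4. *If $f$ is bounded, measurable and $\mathcal P$-invariant, then $T^{-1/2}\sum_{t\le T}(f(X_t)-\pi(f))$ converges in law to $\sigma_f(\theta_\infty)N$. Here $\sigma_f^2(\theta)$ is the asymptotic variance of $f$ under $K_\theta$, and $N$ is an independent standard normal variable.*

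The proofs use only that $\Gamma_\theta$ is Lipschitz in $\theta$ and bounded below. They therefore apply when $\Gamma_\theta$ is $c\Sigma$ with its eigenvalues raised to at least $1/n$. Taking a union over $n$, the almost sure statements also hold for $\varepsilon=0$ on the event $\inf_t\lambda_{\min}(\Sigma_t)>0$.

## 4 Counterexamples

For AMOR, subanalyticity cannot be replaced by smoothness in Theorem 1, and invariance cannot be dropped from part 4.

**Theorem 2.** *Consider AMOR, with $\mathcal P$ generated by the exchange of $x_1$ and $x_2$. The following statements hold for all $c,\varepsilon>0$ and all initial values, with targets that do not depend on these choices.*

1. *For $d=3$, there is a $C^\infty$ target for which, almost surely, neither $\theta_T$ nor $\frac1T\sum_{t\le T}X_{t,1}^2$ converges.*
2. *For $d=2$, $\theta_T$ converges almost surely for every target.*
3. *For $d=2$ and each integer $k\ge1$, there are a semialgebraic target and a constant $C_k>0$ such that, almost surely,*
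$$|\mu_{T,1}-\mu_{\infty,1}|\sim C_k(\log T)^{-1/(2k)}.$$

For this group, the relabeling rule is described by a point of a sphere, which follows a noisy gradient flow. The potential of the flow is a cosine transform, so we can prescribe it on most of the sphere and then solve for the target. In part 1 the flow spirals toward a circle of fixed points. The noise is too weak to carry it across the walls of the spiral, but strong enough to keep it from landing on the circle directly. By Theorem 1, soft AMOR converges on the same target for every finite $\lambda$.

## 5 Conclusion

The labels of AMOR settle for subanalytic targets, possibly at a logarithmic rate, and they need not settle for smooth ones. The convergence guarantee survives the removal of both sweeps over the permutations, and under soft relabeling it needs no regularity. We have not treated unbounded supports. We also do not claim that the limit minimizes $w$, or that a soft limit breaks the symmetry.

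# Supplementary material

Let $\mathcal F_t$ be the history up to iteration $t$. The letter $C$ denotes positive deterministic constants that may change from line to line. Bounds $O(\cdot)$ along a trajectory hold almost surely, with possibly random constants.

## A Stability

By step 4, $\theta_t$ stays in a deterministic bounded set and $|\theta_t-\theta_{t-1}|\le C/t$. So a single $\delta$ works in Proposition 1 for the whole run. Moreover, $(\mu_t,\Sigma_t+\mu_t\mu_t^T)$ obeys the recursion of the running average of $(X_t,X_tX_t^T)$, with an error of at most $Ct^{-2}$ per step. It therefore differs from that average by $O(t^{-1}\log t)$.

We use two elementary facts. First, for $F\geq0$ we have $\pi_\theta(F)\ge\int\min_PF(Px)\,\pi(x)dx$. Hence
$$\inf_{\theta,F}\pi_\theta(F)>0 \tag{2}$$
when $F$ ranges over a compact family of nonnegative continuous functions, each positive almost everywhere. Second, bounded martingale differences $\xi_t$ satisfy
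$$\sum_{s\le t}\xi_s=O(t^{1/2}\log t),\qquad\sum_{s\ge t}\xi_{s+1}/s=O(t^{-1/3}). \tag{3}$$
Both bounds follow by summation by parts from the convergence of $\sum\xi_s/(\sqrt s\log s)$.

We work in the moment coordinates
$$S(x)=\big(x,(xx^T)_{\mathcal B}\big),\qquad W=\big(\mu,(\Sigma+\mu\mu^T)_{\mathcal B}\big),\qquad\Psi(W)=-\log\det\Sigma_{\mathcal B}.$$
The group acts orthogonally on these pairs, by $P(a,A)=(Pa,PAP^T)$. The determinant of a block of $\Sigma$ equals that of the second moment matrix of $(1,x_B)$, which is affine in $W$. So $J=\nabla^2\Psi$ is positive definite. A direct computation gives
$$\eta:=\nabla\Psi(W)=(2\Sigma_{\mathcal B}^{-1}\mu,-\Sigma_{\mathcal B}^{-1}),\qquad\langle\eta,S(x)-W\rangle=d-L_\theta(x). \tag{4}$$
Both $W$ and $J$ are smooth equivariant functions of $\eta$. The law $\pi_\theta$ depends on $\theta$ only through $W$.

**Lemma 1.** *There is a deterministic compact set $\mathcal K\subset\Theta$ that almost surely contains $\theta_t$ for all large $t$.*

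**Proof.** We have $t\Sigma_t=\Sigma_1+\sum_{s=2}^t(X_s-\mu_{s-1})(X_s-\mu_{s-1})^T$. By Proposition 1 and (2), each summand has conditional mean at least $I/C$. By (3), eventually $\Sigma_t\succeq I/C$. This settles the case $\lambda<\infty$.

Let $\lambda=\infty$, and consider only times after this bound has taken hold. Fix a subgroup $H\ne\{I\}$, and let $\Pi$ be the orthogonal projection onto the complement of the $H$-fixed vectors. It suffices to bound the limit inferior of the norm of $\zeta_t=\Pi\eta_t$ from below by a positive deterministic constant.

Put
$$\bar J_t=|H|^{-1}\sum_{P\in H}PJ_tP^{-1},\qquad\|\zeta\|_t=\langle\zeta,\bar J_t^{-1}\zeta\rangle^{1/2},\qquad N_t=\|\zeta_t\|_t.$$
These norms are uniformly equivalent to the Euclidean norm, and they change by a relative amount of at most $C/t$ per step. The operator $\bar J_t$ commutes with $\Pi$. By equivariance, $|\bar J_t-J_t|+|\Pi W_t|\le CN_t$.

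Let $n_t=\zeta_t/|\zeta_t|$, or a fixed unit vector in the range of $\Pi$ if $\zeta_t=0$. For a unit vector $n$ in this range, define $m(n,x)=\max_{P\in H}\langle n,S(Px)\rangle$. The terms of this maximum sum to zero. So $m\ge0$, and $m(n,x)>0$ outside the zero set of the nonzero polynomial $\langle n,S(x)\rangle$.

Suppose that the move at time $t+1$ is accepted and that $X_{t+1}=\dots=X_{t+\ell}=x$. Then
$$\Big|\zeta_{t+\ell}-\zeta_t-\frac\ell t\bar J_t\Pi S(x)\Big|\le C\frac\ell t\Big(N_t+\frac\ell t\Big).$$
By (4), $x$ maximizes $\langle\eta_t,S(\cdot)\rangle$ on its $H$-orbit. The vector $\eta_t-\zeta_t$ contributes a constant on that orbit, so $\langle\zeta_t,S(x)\rangle=|\zeta_t|\,m(n_t,x)$.

It follows that the derivative of $\|\cdot\|_t$ at $\zeta_t$ in the direction $\bar J_t\Pi S(x)$ is at least $m(n_t,x)/C$. This also holds when $\zeta_t=0$, because $|\Pi S(x)|\ge m(n_t,x)$. By convexity of the norm,
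$$N_{t+\ell}\ge N_t+\frac\ell t\Big(\frac{m(n_t,x)}C-CN_t-\frac{C\ell}t\Big).$$
Choose $p\ge2$ larger than the coefficient of $N_t$ inside the bracket. Using $(t+\ell)^p\ge t^p(1+p\ell/t)$ and $N_{t+\ell}\ge N_t-C\ell/t$, we obtain
$$(t+\ell)^pN_{t+\ell}\ge t^pN_t+t^{p-1}m(n_t,x)/C-C\ell^2t^{p-2}.$$

Each move is accepted with conditional probability at least $\delta$, so $\ell=O(\log t)$ by Borel–Cantelli. Let $Y_t=m(n_t,X_{t+1})$ if move $t+1$ is accepted, and $Y_t=0$ otherwise. Summing over the successive holding periods gives
$$T^pN_T\ge\frac1C\sum_{t<T}t^{p-1}Y_t-O(T^{p-1}\log^2T).$$
By Proposition 1 and (2), $\mathbb E[Y_t|\mathcal F_t]\ge1/C$. Now (3) and summation by parts give $\liminf N_T\ge1/C$. ∎

## B Averaging

**Lemma 2.** *On each compact subset of $\Theta$, the maps $\theta\mapsto\pi_\theta$ and $\theta\mapsto K_\theta(x,\cdot)$ are $3/4$-Hölder in total variation, uniformly in $x\in\mathcal X$.*

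**Proof.** The logarithms of the Gaussian densities in (1) are Lipschitz in $\theta$, and $k_\theta$ is bounded. So $k_\theta(x,y)$ is Lipschitz in $\theta$, uniformly on $\mathcal X^2$. It remains to bound $\int_{\mathcal X}|r_\theta-r_{\theta'}|$. For $\lambda<\infty$, $r_\theta$ is itself Lipschitz in $\theta$.

Let $\lambda=\infty$. At almost every $y$ with $r_\theta(y)\neq r_{\theta'}(y)$, one of the polynomials
$$p(y)=L_\theta(Py)-L_\theta(y)=y^TAy+b^Ty,\qquad P\neq I,$$
changes sign when $\theta$ is replaced by $\theta'$. Hence $|p(y)|\le C|\theta-\theta'|$. Here $|A|+|b|\ge1/C$ by compactness, and $A=P^T\Sigma_{\mathcal B}^{-1}P-\Sigma_{\mathcal B}^{-1}$ has trace zero. We claim that $\{|p|\le s\}\cap\mathcal X$ has measure at most $Cs^{3/4}$.

If $|A|$ is small enough, the derivative of $p$ along $b$ is bounded below on a ball containing $\mathcal X$, and the measure is at most $Cs$. Otherwise $A$ has a positive and a negative eigenvalue, both bounded away from zero. With the other eigencoordinates fixed, $p=y'y''+\text{const}$ in bounded affine coordinates $y',y''$ whose Jacobian is bounded below. The measure is then at most $C\int_{-C}^C(1\wedge s/|y'|)\,dy'\le Cs^{3/4}$. ∎

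By Proposition 1, $K_\theta$ contracts the oscillation of a function by the factor $1-\delta$. For bounded $f$, the function $\hat f_\theta=\sum_{n\ge0}(K^n_\theta f-K_\theta^nf(X_1))$ is therefore uniformly bounded, and it solves $\hat f_\theta-K_\theta\hat f_\theta=f-\pi_\theta(f)$. Furthermore,
$$(I-K_{\theta'})(\hat f_{\theta'}-\hat f_\theta)=(K_{\theta'}-K_\theta)\hat f_\theta+\text{const}.$$
Taking oscillations, and using $\hat f_\theta(X_1)=0$, shows that $\theta\mapsto\hat f_\theta$ is locally $3/4$-Hölder on $\Theta$ in the supremum norm.

Write $\hat f_t=\hat f_{\theta_t}(X_t)$ and $\xi_{t+1}(f)=\hat f_{\theta_t}(X_{t+1})-K_{\theta_t}\hat f_{\theta_t}(X_t)$. The $\xi_{t+1}(f)$ are bounded martingale differences. By Lemma 1,
$$f(X_t)-\pi_{\theta_t}(f)=\xi_{t+1}(f)+\hat f_t-\hat f_{t+1}+O(t^{-3/4}). \tag{5}$$
Apply this to $f=S$. Put $h(W)=\pi_\theta(S)-W$ and $\tilde W_t=W_{t-1}+\hat S_t/t$. Then $\tilde W_t$ is $\mathcal F_t$-measurable, $|\tilde W_t-W_t|\le C/t$, and
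$$\tilde W_{t+1}-\tilde W_t=\frac1t\big(h(W_t)+\xi_{t+1}(S)\big)+O(t^{-7/4}). \tag{6}$$

## C Proofs of Proposition 2 and Theorem 1

**Proof of Proposition 2.** Let
$$\Phi(\eta)=\int\lambda^{-1}\log\sum_Pe^{\lambda\langle\eta,S(Px)\rangle}\,\pi(x)\,dx,$$
where the integrand is a maximum if $\lambda=\infty$. In that case the maximizer is almost everywhere unique for $\theta\in\Theta$. Dominated convergence thus gives $\nabla\Phi(\eta)=\pi_\theta(S)$ on $\Theta$. By (4), $w=d+\langle\eta,W\rangle-\Psi(W)-\Phi(\eta)$. As a function of $W$, it therefore satisfies
$$\nabla w=-Jh,$$
and this gradient is locally $3/4$-Hölder by Lemma 2.

Add to $\tilde W_t$ the tail sums of the last two terms of (6). By (3), the resulting sequence satisfies $W'_t=W_t+O(t^{-1/3})$ and
$$W'_{t+1}-W'_t=h(W_t)/t=h(W'_t)/t+O(t^{-5/4}). \tag{7}$$
For large $t$, let $G_t=\langle h,Jh\rangle(W'_t)$. This is comparable to both $|h(W_t')|^2$ and $|\nabla w(W_t')|^2$. Taylor's formula gives
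$$w(W'_{t+1})-w(W'_t)=-G_t/t+O(t^{-5/4}).$$
Since $w(W_t')$ is bounded, $\tau_t=\sum_{s\ge t}G_s/s$ is finite. Hence, for some $w_\infty$,
$$w(W'_t)=w_\infty+\tau_t+O(t^{-1/4}). \tag{8}$$

The steps of $W'_t$ are $O(1/t)$. If $G_t\geq 2a>0$ for infinitely many $t$, uniform continuity would give $b>0$ with $G_s\ge a$ on each corresponding interval $[t,(1+b)t]$. This contradicts $\tau_t\to0$, so $h(W_t)\to0$.

By (7), $\max_{aT\le t\le T}|W_t-W_T|\to0$ for each $a\in(0,1)$. Together with (3), (5) and Lemma 2, this gives $\frac1T\sum_{t\le T} f(X_t)-\pi_{\theta_T}(f)\to0$. Taking $f(x)=x$ and $f(x)=xx^T$ shows that every limit point lies in $\mathcal L$. ∎

**Proof of Theorem 1.** "Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [15]. We use two published results.

- If $F(\eta,x)$ is globally subanalytic and integrable in $x$ for each $\eta$, then $\int F(\eta,x)dx$ is a finite sum of products of globally subanalytic functions and their logarithms [16, Theorem 1.3]. In particular, it is definable.
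- If $F$ is positive, $C^1$ and definable on a bounded open set, there are $\rho>0$ and a continuous increasing definable function $\varphi$ on $[0,\rho)$, of class $C^1$ on $(0,\rho)$ and with $\varphi(0)=0$, such that $\varphi'(F)|\nabla F|\ge1$ wherever $F<\rho$ [17, Theorem 1].

We may take $\varphi$ concave. Indeed, $\varphi'$ is monotone near $0$, and if it is nondecreasing, a linear function will do.

*Part 1.* If $\lambda=\infty$, the first result shows that $\Phi$ is definable, and hence so is $w$. If $\lambda<\infty$, the integrand of $\Phi$ extends holomorphically near each real $\eta$, uniformly in $x\in\mathcal X$, so $w$ is analytic. In both cases $w$ is $C^1$ and definable on a finite union of small open boxes covering the image of $\mathcal K$. Fix a trajectory, and apply the second result to $w-w_\infty$ on the part of this union where it is positive.

Consider large $t$ with $\tau_t\ge t^{-1/5}$. By (8), $w(W'_t)-w_\infty\ge\tau_t/2$, so $1\le C\varphi'(\tau_t/2)\sqrt{G_t}$. Since $G_t/t=\tau_t-\tau_{t+1}$, concavity gives
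$$\sqrt{G_t}/t\le C\big(\varphi(\tau_t/2)-\varphi(\tau_{t+1}/2)\big),$$
and the right side is summable.

Over the remaining $t$ in $[2^j,2^{j+1})$, the sum of $G_t/t$ is at most the value of $\tau$ at the first of them, hence at most $2^{-j/5}$. By Cauchy–Schwarz, the sum of $\sqrt{G_t}/t$ over these $t$ is at most $2^{-j/10}$.

Thus $\sum\sqrt{G_t}/t<\infty$, and $W_t$ converges by (7). Then $\pi_{\theta_t}$ converges in total variation. By Proposition 2, all empirical first and second moments converge, and so does $\theta_t$.

*Part 2* follows from part 1 and Proposition 2.

*Part 3.* Fix $n$ and let $t$ be large. On the event $\theta_t\in\mathcal K$, the next $n$ parameters are within $Cn/t$ of $\theta_t$. By Lemma 2 and Proposition 1, the law of $X_{t+n}$ given $\mathcal F_t$ is then within $Cn(n/t)^{3/4}+2(1-\delta)^n$ of $\pi_{\theta_t}$. Take expectations, let $t\to\infty$, and then let $n\to\infty$.

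*Part 4.* By (5), the sum equals $\sum_{t\le T}\xi_{t+1}(f)+O(T^{1/4})$. The conditional variance of $\xi_{t+1}(f)$ is $V_{\theta_t}(X_t)$, where $V_\theta=K_\theta(\hat f_\theta^2)-(K_\theta\hat f_\theta)^2$ is continuous in $\theta$ for the supremum norm. Apply part 2 to $V_\theta$ for a countable dense set of $\theta$. This shows that the average conditional variance converges to $\pi_{\theta_\infty}(V_{\theta_\infty})=\sigma_f^2(\theta_\infty)$. For martingales with bounded increments, such convergence implies the stated mixed normal limit [18, Corollary 3.1]. ∎

## D Two labels: reduction to a sphere

We now work in the setting of Theorem 2. Put
$$u=(x_1-x_2)/\sqrt2,\qquad v=\big((x_1+x_2)/\sqrt2,x_3,\dots,x_d\big),\qquad\bar v=(1,v)\in\mathbb R^d.$$
The coordinates of $\bar v$ are indexed from $0$. The exchange acts by $u\mapsto-u$. After an affine change of $v$, which our examples will not need, we may assume $\pi(\bar v\bar v^T)=I$.

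Let $A$ and $Z$ be the means of $\bar v\bar v^T$ and $u\bar v$ under $\mathcal N(\mu,\Sigma)$, and put $\beta=A^{-1}Z$. By Gaussian conditioning, $L_\theta$ is a function of $v$ plus a positive multiple of $(u-\beta\cdot\bar v)^2$. So $\theta\in\Theta$ exactly when $\beta\ne0$, and then $\pi_\theta$ is the restriction of $\pi$ to $\{u\,\beta\cdot\bar v\ge0\}$. Consequently,
$$\pi_\theta(u\bar v)=\nabla\phi(\beta),\qquad\text{where }\ \phi(\beta)=\int|u|\,|\beta\cdot\bar v|\,\pi(x)\,dx .$$
The differential of $W\mapsto\beta$ sends $S(x)-W$ to $F_\theta(x)=A^{-1}\bar v\,(u-\beta\cdot\bar v)$. The $\pi_\theta$-mean of $F_\theta$ is $A^{-1}(\nabla\phi(\beta)-\beta)$.

Write $\beta(\tilde W_t)=\varrho_t\omega_t$ with $\varrho_t>0$ and $\omega_t\in\mathbb S^{d-1}$, using fixed values at the finitely many times when this is undefined. Let $\nabla_{\mathbb S}$ be the spherical gradient. By homogeneity, $\nabla\phi(\varrho\omega)=\nabla_{\mathbb S}\phi(\omega)+\phi(\omega)\omega$.

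Let $\chi_{t+1}=\xi_{t+1}(F_{\theta_t})$, and let $\chi_{t+1}^\perp$ be its component orthogonal to $\omega_t$. From (6), Lemma 2 and Taylor's formula,
$$\omega_{t+1}-\omega_t=\frac{\nabla_{\mathbb S}\phi(\omega_t)+\chi^\perp_{t+1}}{t\varrho_t}+O\Big(\frac{e_t}t\Big),\qquad\varrho_{t+1}-\varrho_t=\frac{\phi(\omega_t)-\varrho_t+\omega_t\cdot\chi_{t+1}}t+O\Big(\frac{e_t}t\Big), \tag{9}$$
where
$$e_t=t^{-3/4}+|A_t-I|\,\big(|\nabla_{\mathbb S}\phi(\omega_t)|+|\phi(\omega_t)-\varrho_t|\big).$$
Since $\bar v\bar v^T$ is invariant, (3) and (5) give $A_t-I=O(t^{-1/2}\log t)$. Sum the first equation in (9), and sum the second after multiplying it by $t$. Uniformly in $t'>t$, we obtain
$$\omega_{t'}-\omega_t=\sum_{s=t}^{t'-1}\frac{\nabla_{\mathbb S}\phi(\omega_s)}{s\varrho_s}+O(t^{-1/3}),\qquad\varrho_t=\frac1t\sum_{s\le t}\phi(\omega_s)+O(t^{-1/3}). \tag{10}$$
By Proposition 2, every limit point of $(\varrho_t,\omega_t)$ satisfies $\nabla_{\mathbb S}\phi(\omega)=0$ and $\varrho=\phi(\omega)$. The limit set of $(\omega_t)$ is connected, since the steps tend to zero.

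**Lemma 3.** *Let $Q\ne0$ be an orthogonal projection. Let $n_t=Q\omega_t/|Q\omega_t|$, or a fixed unit vector in the range of $Q$ if $Q\omega_t=0$. The event $\mathcal E$ on which the following three conditions hold has probability zero:*

*(a) $Q\omega_t\to0$;*

*(b) $n_t\cdot\nabla_{\mathbb S}\phi(\omega_t)\ge-O(1/t)$;*

*(c) $|\nabla_{\mathbb S}\phi(\omega_t)|+|\phi(\omega_t)-\phi_\infty|=O(t^{-1/6})$ for some number $\phi_\infty$.*

*In particular, if $\phi$ is smooth near a nondegenerate local minimum $\omega_*$ on the sphere, then $\mathbb P(\omega_t\to\omega_*)=0$.*

**Proof.** By convexity, $|Q\omega_{s+1}|-|Q\omega_s|\ge n_s\cdot(\omega_{s+1}-\omega_s)$. Under (a) and (b), summing (9) gives
$$|Q\omega_t|+R_t\le O\Big(\sum_{s\ge t}\frac{e_s}s\Big),\qquad R_t=\sum_{s\ge t}\frac{D_{s+1}}s,\qquad D_{s+1}=\frac{n_s\cdot\chi_{s+1}^\perp}{\varrho_s}. \tag{11}$$
Under (c), (10) gives $\varrho_t-\phi_\infty=O(t^{-1/6})$, and so $e_t=O(t^{-3/5})$. Thus $R_t\le O(t^{-3/5})$ on $\mathcal E$.

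We next bound the noise from below. Let $s$ be large, with $\theta_s\in\mathcal K$ and $|Q\omega_s|\le1/2$. Then $D_{s+1}=\xi_{s+1}(f)$ for $f=a\cdot F_{\theta_s}$, where $a=(n_s-|Q\omega_s|\omega_s)/\varrho_s$ satisfies $1/C\le|a|\le C$. These functions $f$ lie in a compact family of nonconstant polynomials. Writing $\theta=\theta_s$, we have
$$\mathbb E[D_{s+1}^2|\mathcal F_s]\ge\delta\operatorname{Var}_{\pi_\theta}(\hat f_\theta)\ge\frac\delta4\operatorname{Var}_{\pi_\theta}(f)\ge\frac1C .$$
The first inequality uses Proposition 1. The second uses the Poisson equation and the fact that $K_\theta$ contracts $L^2(\pi_\theta)$. The third is (2).

At all other times, replace $D_{s+1}$ by an independent random sign, and enlarge the filtration accordingly. On $\mathcal E$ this changes only finitely many terms. Given $\mathcal F_t$, the modified $R_t$ is centered, has second moment at least $1/(Ct)$, and has fourth moment at most $C/t^2$. Hölder's inequality gives
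$$\mathbb E[R_t^+|\mathcal F_t]=\tfrac12\mathbb E[|R_t|\,|\mathcal F_t]\ge t^{-1/2}/C.$$
By the Paley–Zygmund inequality, for a suitable $C$ the events $\mathcal A_t=\{R_t\ge t^{-1/2}/C\}$ satisfy $\mathbb P(\mathcal A_t|\mathcal F_t)\ge1/C$.

Since $\mathbb P(\mathcal E|\mathcal F_t)\to\mathbb 1_{\mathcal E}$ in $L^1$, we get $\liminf\mathbb P(\mathcal E\cap\mathcal A_t)\ge\mathbb P(\mathcal E)/C$. But on $\mathcal E$, the event $\mathcal A_t$ fails for all large $t$. So $\mathbb P(\mathcal E)=0$.

For the last claim, take $Q=I-\omega_*\omega_*^T$. If $\omega_t\to\omega_*$, then (a) holds, and (b) holds because the Hessian is positive definite. Now (3) and (11) give $Q\omega_t=O(t^{-1/3})$, which implies (c). ∎

To build targets we use the cosine transform $\mathcal Cg(\omega)=\int_{\mathbb S^{d-1}}|\omega\cdot\omega'|\,g(\omega')\,d\omega'$. It multiplies the spherical harmonics of each even degree by a nonzero constant, whose reciprocal grows polynomially with the degree [19, Section 3.4]. Hence it is a bijection of the smooth even functions, and $\|\mathcal C^{-1}F\|_\infty\le C\|F\|_{C^n}$ for some $n$. Also, $\|\mathcal Cg\|_{C^1}\le C\|g\|_{L^1}$.

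**Lemma 4.** *Let $d\in\{2,3\}$. Let $g\ge0$ be bounded and even, zero near $\{\omega_0=0\}$, and continuous and positive on $\{|\omega_0|\ge1/4\}$. Then there is a target with $\pi(\bar v\bar v^T)=I$ and $\phi=\mathcal Cg$ on the sphere. It can be chosen smooth if $g$ is smooth, and semialgebraic if $g$ is semialgebraic.*

**Proof.** Central projection gives
$$\mathcal Cg(\omega)=\int|\omega\cdot\bar v|\,\rho(v)\,dv,\qquad\rho(v)=2|\bar v|^{-d-1}g(\bar v/|\bar v|).$$
The function $\rho$ has compact support and is positive on $\{|v|\le3\}$.

Take a bounded density $p_0$ supported in $\{|v|\le5/2\}$, with mean zero and covariance $I$. Take also a bounded, even, compactly supported density $p_1$ on $\mathbb R$ with $\int|u|p_1=1$. Choose both smooth or both semialgebraic, as required.

The Gram matrix under $p_0$ of the monomials of degree at most two is invertible. So there is a quadratic polynomial $q$ with $\int(qp_0+\rho)\,\bar v\bar v^T\,dv=0$. For small $s>0$, $m=(1+sq)p_0+s\rho$ is a density with $\int m\,\bar v\bar v^T\,dv=I$.

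Put $\sigma=\rho/m$ on $\{|v|<3\}$ and $\sigma=1/s$ on $\{|v|>5/2\}$. The two definitions agree on the overlap, and $\sigma$ is bounded above and away from zero. Set
$$\pi(u,v)=m(v)\,p_1\big(u/\sigma(v)\big)/\sigma(v).$$
This density is even in $u$, has $v$-marginal $m$, and satisfies $\int|u|\pi(u,v)\,du=m\sigma=\rho$. ∎

## E Proof of Theorem 2

**Part 1: the potential.** On $\mathbb S^2$, let $z=\omega_0$ and let $\vartheta$ be the longitude. For $z>0$, put
$$U=e^{-1/z}\big(2+\sqrt{1-z^2}\cos\alpha\big),\qquad\alpha=\vartheta-8/z .$$
Extend $U$ evenly, with $U=0$ on the equator. It is smooth at the poles, because $\sqrt{1-z^2}\,e^{i\vartheta}=\omega_1+i\omega_2$, and its gradient there is nonzero. All its derivatives vanish on the equator.

For $0<z<1$, use the coordinates $(z,\alpha)$. A critical point must have $\cos\alpha=\pm1$. The function $e^{-1/z}(2-\sqrt{1-z^2})$ has positive derivative. The logarithm of $e^{-1/z}(2+\sqrt{1-z^2})$ has negative second derivative, and its first derivative runs from $+\infty$ to $-\infty$. So the critical set of $U$ consists of the equator and two nondegenerate maxima $\pm\omega_*$.

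Fix $z_0<1$ such that $U$ has no critical point in $\{|z|\ge z_0\}$. Fix $\kappa>0$ so small that $g_*=\mathcal C^{-1}(1-\kappa U)$ is positive.

**Part 1: the target.** To apply Lemma 4, we must remove the mass of $g_*$ near the equator without disturbing the critical set. Let $E$ be the Banach space of continuous even functions whose Fourier series in $\vartheta$ contains only the frequencies $0$ and $\pm1$. It contains $U$, and $\mathcal C^{-1}$ preserves its smooth elements.

Take smooth even cutoffs in $z$ with values in $[0,1]$, as follows. The function $\psi$ equals $1$ for $|z|\le z_0$ and vanishes near $|z|=1$. The function $\psi_\nu$ equals $1$ for $|z|\le\nu$ and vanishes for $|z|\ge2\nu$. For $g=g_j(z)e^{ij\vartheta}$,
$$\mathcal C(\psi_\nu g)=e^{ij\vartheta}\int\psi_\nu(s)g_j(s)\Big[\oint\big|zs+\sqrt{(1-z^2)(1-s^2)}\cos a\big|\cos(ja)\,da\Big]ds .$$
The bracket is smooth on $\{z^2+s^2<1\}$, because there the expression inside the absolute value has two simple zeros in $a$. Hence, for small $\nu$ and $g\in E$, the function $\psi\,\mathcal C(\psi_\nu g)$ is smooth, with $C^n$ norm at most $C\nu\|g\|_\infty$.

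The operator $B_\nu g=\mathcal C^{-1}(\psi\,\mathcal C(\psi_\nu g))$ on $E$ therefore has smooth values and norm at most $C\nu$. For small $\nu$, the solution of $g=g_*+B_\nu g$ exists and is smooth and positive. Apply Lemma 4 to $(1-\psi_\nu)g$. This gives a smooth target with
$$\phi=1-\kappa U-(1-\psi)\,\mathcal C(\psi_\nu g).$$
The last term vanishes for $|z|\le z_0$ and has $C^1$ norm at most $C\nu$. So, for small $\nu$, the critical set of $\phi$ consists of the equator and the two nondegenerate minima $\pm\omega_*$.

**Part 1: divergence.** By connectedness and Lemma 3, the limit set of $(\omega_t)$ almost surely lies in the equator. Write $(z_t,\vartheta_t)$ for the coordinates of $\omega_t$. Consider the event that $\omega_t$ converges, to the point of longitude $\vartheta_\infty$ say. Eventually $|\vartheta_t-\vartheta_\infty|\le1/2$.

For small $z>0$, the $z$-component of $\nabla_{\mathbb S}\phi$ is $-\kappa(1-z^2)\partial_zU$, where the derivative is taken at fixed $\vartheta$, and
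$$z^2e^{1/z}\partial_zU=2+\sqrt{1-z^2}\,(\cos\alpha-8\sin\alpha)+O(z^3).$$
So the drift of $z$ is positive whenever $\sin\alpha\ge1/2$.

Let $t$ be large, with $z_t>0$. The interval $(z_t/2,z_t)$ contains a band $[z_-,z_+]$ on which $\vartheta_\infty-8/z$ runs through an interval of length one centered at a maximum of the sine. The width of this band is $z_-z_+/8\ge z_t^2/32$. At each later visit to the band, $\sin\alpha\ge\cos1>1/2$.

Since $z_s\to0$, the path crosses the band downward after time $t$. Apply (10) from its last time above the band, before it first falls below, to that first time below. The drift terms strictly between these times are positive, so the width of the band is $O(t^{-1/3})$. If $z_t<0$, the same argument applies to $-\omega_t$. Therefore
$$z_t=O(t^{-1/6}).$$
Because $U$ is flat at the equator, $\nabla_{\mathbb S}\phi(\omega_t)$ and $\phi(\omega_t)-1$ are then $O(1/t)$. By Lemma 3, with $Q$ the projection on the $z$-axis, this event has probability zero.

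The limit set is thus almost surely a nontrivial arc of the equator, possibly all of it, and $\varrho_t\to1$. In particular, $\theta_t$ does not converge. Finally, $x_1^2=\frac12(u^2+v_1^2)+uv_1$. The average of the first term converges, because that term is invariant. The average of the second is $\omega_{T,1}+o(1)$, and $\omega_1$ is not constant on any arc of the equator.

**Part 2.** Suppose that the limit set of $(\omega_t)$ in $\mathbb S^1$ is not a point. Then it contains an open arc on which $\nabla_{\mathbb S}\phi=0$. Start from a late time at which $\omega_t$ is near the middle of this arc. By (10), the path never leaves the arc and is Cauchy, which is a contradiction. So $\omega_t$ converges, and with it $\varrho_t$ and $\beta_t$. The invariant moments converge by Proposition 2, and hence so does $\theta_t$.

**Part 3: the target.** Let $a=(1,1)/\sqrt2$ and $\phi_*(\omega)=1-\kappa(a\cdot\omega)^{2k+2}$. For small $\kappa>0$, $g_*=\mathcal C^{-1}\phi_*$ is a positive trigonometric polynomial.

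Modify $g_*$ evenly on the two arcs $\{|\omega_0|\le2\nu\}$. On each arc, make it zero for $|\omega_0|<\nu$ and constant on each of the two remaining pieces. Choose the two constants so as to preserve the vector $\int\omega\,g_*(\omega)\,d\omega$ over the arc. Solving this $2\times2$ system shows that both constants tend to $2g_*(0,1)$ as $\nu\to0$.

The cosine transform is unchanged at every $\omega$ for which $\omega\cdot\omega'$ has constant sign on the arc, hence outside an $O(\nu)$-neighborhood of $\pm(1,0)$. It changes by $O(\nu)$ in $C^1$, and $\pm(1,0)$ are not critical for $\phi_*$. For small $\nu$, Lemma 4 thus gives a semialgebraic target whose potential $\phi$ has the same four critical points as $\phi_*$ and equals $\phi_*$ near them.

**Part 3: the rate.** Lemma 3 excludes the minima $\pm a$. So $y_t=a\cdot\omega_t\to0$ and $\varrho_t\to1$. By (10), the series
$$y'_t=-\sum_{s\ge t}\frac{a\cdot\nabla_{\mathbb S}\phi(\omega_s)}{s\varrho_s}$$
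converges. With $\kappa'=(2k+2)\kappa$, it satisfies
$$y'_t=y_t+O(t^{-1/3}),\qquad y'_{t+1}-y'_t=-(\kappa'+o(1))\,y_t^{2k+1}/t .$$
If $y_t'=O(t^{-1/3})$, then conditions (a)–(c) of Lemma 3 hold with $Q=aa^T$. So $t^{1/3}|y'_t|$ is almost surely unbounded.

At late times with $t^{1/3}|y_t'|\ge1$, we have $y_t=O(|y_t'|)$, and hence $y'_{t+1}/y'_t=1-o(1/t)$. From such a time on, $t^{1/3}|y'_t|$ therefore increases to infinity. It follows that $y_t\sim y_t'$ and $(y'_{t+1})^{-2k}-(y'_t)^{-2k}\sim2k\kappa'/t$. Thus
$$|y_t|\sim(2k\kappa'\log t)^{-1/(2k)}.$$
The second relation in (10) now gives $\varrho_t-1=O((\log t)^{-1-1/k})$. Finally,
$$\mu_{t,1}=\varrho_t\omega_{t,0}/\sqrt2+O(t^{-1/3}),\qquad\omega_{t,0}-\omega_{\infty,0}=y_t/\sqrt2+O(y_t^2).$$
Hence $\mu_{t,1}-\mu_{\infty,1}\sim y_t/2$, which proves the claim with $C_k=\frac12(2k\kappa')^{-1/(2k)}$. ∎
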